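# Spurious power-law Hawkes kernels for fast quotes of a diffusive price. Application to branching ratio estimates.

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hawkes kernels fitted to high frequency price moves look like power laws and sit near the stability boundary. We prove that price discreteness can produce both features. The efficient price is a continuous Itô process with continuous positive volatility. A quote follows it on a tick grid, at a rate that depends only on their current gap, is the same upwards and downwards, and saturates at a speed $\nu$. We observe one path that crosses a half-tick level during a fixed window, and let $\nu\to\infty$. The minimal phase estimator of Bacry, Dayri and Muzy, with a triangular lag window, then has a limit kernel of branching ratio exactly one. Its two eigenvalues decay as $t^{-5/4}$ and $t^{-3/4}$, and its diagonal is negative at large lags. Maximum likelihood with an exponential kernel returns a branching ratio $n$ with $1-n\sim1/\log\nu$, whatever the volatility and the response function. With a compact family of power-law kernels, $1-n$ is polynomially small. The kernel results concern lags that are short compared with the time the efficient price needs to travel one tick.

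## 1 Introduction

A Hawkes process [11] is a counting process with intensity

$$\lambda_t=\mu+\int_{-\infty}^t\phi(t-s)\,dN_s .$$

The branching ratio $n=\int\phi$ is read as the proportion of events caused by earlier events, and $n=1$ is the stability boundary. In the price model of [2], upward and downward moves form a two-dimensional Hawkes process. Its kernel has a diagonal term $\phi^d$ and an anti-diagonal term $\phi^a$. The eigenvalue $\phi_+=\phi^d+\phi^a$ governs the activity, and $\phi_-=\phi^d-\phi^a$ governs the returns.

Bacry, Dayri and Muzy [1] estimated these kernels without a parametric form, by taking the minimal phase square root of the empirical spectrum. They found power laws with exponents near $-1$. For the Bund, whose tick is large, they also found a negative diagonal term, which the model forbids. Two later studies of E-mini price moves started a debate on market "reflexivity". With exponential kernels, Filimonov and Sornette [7] saw $n$ rise from about $0.3$ to more than $0.7$ between 1998 and 2010. With power-law kernels, Hardiman, Bercot and Bouchaud [9] found $n\simeq1$ throughout. Nearly critical power-law kernels have since become a standard input in derivations of rough volatility [13].

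What these measurements reveal is less clear. Second order methods recover the kernel of a true Hawkes process [4], but on other data they return a best linear predictor [3]. Calibration biases that inflate $n$ are documented in [8], and the effect of quoting mechanics is studied empirically in [15]. An explanation of power laws through market impact is given in [14], where the order flow is assumed to be a Hawkes process.

In this paper we compute what the estimators return when the quote only tracks a continuous Itô process on a grid, at a high speed $\nu$. The assumptions are **H1** and **H2** below. On the event that the efficient price crosses a half-tick level, we obtain three results.

1. The estimator of [1], with a triangular lag window, converges in the Laplace domain when $\nu\to\infty$, then the bins shrink, then the maximal lag grows. The limit kernel satisfies $\int\phi_+=1$ and, at large lags,
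$$\phi_+(t)\asymp t^{-5/4},\qquad -\phi_-(t)\asymp t^{-3/4},\qquad \sqrt{\phi^a(t)^2-\phi^d(t)^2}\sim\frac{\alpha}{t}.$$
Here $0<\alpha\le1/(2\sqrt\pi)$, with equality if the volatility is constant (Theorem 1).
2. In the Laplace domain, the same exponents hold at every scale between the reaction time $1/\nu$ and the length of the observation window (Theorem 2).
3. Exponential maximum likelihood gives $(1-n)\log\nu\to1$ (Theorem 3). Power-law maximum likelihood, with shape parameters in a compact set, gives $n=1+O_P(\nu^{-\gamma})$ for some $\gamma>0$ (Theorem 4).

One mechanism thus gives slow decay, a negative diagonal, criticality under power-law fits, and a reflexivity that rises slowly with speed under exponential fits. It does so even for a rounded Brownian motion.

Several ingredients are borrowed. Our quoting rule is in the spirit of [6, 18]. That rounding and level crossings bring in local time is known from [12, 16], and Proposition 2 is a result of that type. The correspondence between kernel and covariance exponents for true critical Hawkes processes appears in [5, 9]. To our knowledge, Theorems 1–4 are new.

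Section 2 defines the model. Section 3 gives the limits of the empirical covariances and waiting times. Section 4 treats the non-parametric estimator and Section 5 treats maximum likelihood. Section 6 relates the results to the published measurements.

## 2 A quote that follows a diffusive price

### 2.1 Notations and definitions

The tick size is $1$ and the observation window is $[0,1]$. We use a filtration satisfying the usual conditions. It carries a Brownian motion $W$ and two independent Poisson measures $\Pi^\uparrow,\Pi^\downarrow$ on $\mathbb R_+^2$ with Lebesgue intensity.

- **H1.** The efficient price satisfies $dP_t=b_t\,dt+\sigma_t\,dW_t$ and does not depend on $\nu$. The drift $b$ is progressively measurable with bounded paths. The volatility $\sigma$ is adapted, continuous and positive.
- **H2.** The response function $q:\mathbb R\to[0,1]$ is Borel. For some $M>0$, it equals $0$ on $(-\infty,-M]$ and $1$ on $[M,\infty)$.

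The quote $X_t\in\mathbb Z$ starts at an integer nearest to $P_0$. By thinning $\Pi^\uparrow$ and $\Pi^\downarrow$, it moves one tick up or down at the respective rates

$$\nu\,q\big(\sqrt\nu\,(P_t-X_{t-}-\tfrac12)\big),\qquad \nu\,q\big(\sqrt\nu\,(X_{t-}-\tfrac12-P_t)\big).\tag{1}$$

The factor $\sqrt\nu$ measures the gap in units of the motion of $P$ during one reaction time. The choice $q=\mathbf 1_{x>0}$ is *pure rounding* with an exponential delay. A distribution function gives noisy rounding, and $q=\mathbf 1_{x>\eta}$ with $\eta>0$ gives hysteresis. Stochastic volatility, rough volatility and leverage are all allowed.

**Notations.**

- The half-integers are called *thresholds*. We write $\ell_t$ for the sum, over the thresholds, of the occupation densities of $P$ on $[0,t]$, and $\langle f\rangle=\int_0^1f(\sigma_t)\,d\ell_t$.
- Limits as $\nu\to\infty$ are in probability on the event $\{\ell_1>0\}$. "With high probability" means with probability tending to one, given this event.
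- **From now on, time is measured in units of $1/\nu$**, so the window is $[0,\nu]$. The notation $1\ll\tau\ll\nu$ refers to any deterministic sequence with $\tau\to\infty$ and $\tau/\nu\to0$.
- The moves occur at times $t_1<\dots<t_{N_\nu}$, and $\bar\lambda=N_\nu/\nu$. We put $\chi_i^+=1$ and let $\chi_i^-$ be the sign of move $i$.
- We set $J_\pm=\sum_i\chi_i^\pm\delta_{t_i}$ and $N=J_+$. The centred measure $\tilde J_\pm$ is $J_\pm$ minus the uniform measure on $[0,\nu]$ with the same total mass.
- A hat denotes the Laplace transform, and $E_s$ is the conditional expectation at time $s$. Constants $C$ do not depend on $\nu$.

### 2.2 Reduction to one threshold

Outside an event of arbitrarily small probability, $|b|$, $\sigma$ and $1/\sigma$ have a deterministic bound and $\sigma$ has a deterministic modulus of continuity $\varpi$. By truncating $b$ and stopping $\sigma$, we may assume that this always holds. In particular,

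$$|\sigma_t-\sigma_s|\le\varpi(|t-s|/\nu).$$

We keep $\sigma$ constant after the end of the window. Girsanov's theorem removes $b$ through a change of measure that does not depend on $\nu$. Since $P$ has bounded paths, we may also keep only a fixed finite set of thresholds. None of these steps affects convergence in probability or tightness.

Fix a threshold $y$, and let $x_t$ be $\sqrt\nu$ times the signed distance from $y$ to the efficient price. Then $dx_t=\sigma_t\,dB_t$ for a Brownian motion $B$. Define $\varepsilon_t\in\{\pm1\}$, starting from the sign of $X_0-y$, as follows. A rescaled atom $(t,u)$ of $\Pi^\uparrow$ with $u<q(x_t)$ sets $\varepsilon$ to $+1$. An atom of $\Pi^\downarrow$ with $u<q(-x_t)$ sets it to $-1$. Thus $\varepsilon$ *flips* at rate

$$r(x,\varepsilon)=q(-\varepsilon x).$$

With high probability, every interval of length $\sqrt\nu$ in the window contains an atom with $u<1$ of each measure, and $P$ varies by less than $1/10$ on it. In that case, a threshold at distance more than $1/5$ from $P$ has $\varepsilon=\operatorname{sgn}x$ and does not flip. Hence $X_0+\frac12\sum_y(\varepsilon^y_t-\varepsilon^y_0)$ follows the rule (1), and the moves of $X$ are exactly the flips.

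Moreover, flips at different thresholds are then separated by a time of order $\nu$. A statistic built from windows of length $o(\nu)$, and vanishing on empty windows, is therefore a sum of one-threshold statistics. All moment bounds below refer to the flip processes.

### 2.3 The case of constant volatility

Let $\sigma$ be constant, and set

$$q_\pm(x)=q(x)\pm q(-x),\qquad \mathcal D=\tfrac{\sigma^2}{2}\partial_x^2,\qquad \mathcal H=q_+-\mathcal D .$$

Then $r=(q_+-\varepsilon q_-)/2$, and $(x,\varepsilon)$ is a Markov process with semigroup $\mathcal P_t$ and generator

$$\mathcal L(f+\varepsilon g)=\mathcal Df+q_-g-\varepsilon\,\mathcal Hg .\tag{2}$$

Since $q_+\ge0$, and $q_+=1$ outside $[-M,M]$, the Feynman–Kac formula gives $\|e^{-t\mathcal H}\|\le Ce^{-t/C}$ on bounded functions. Put $h=\mathcal H^{-1}q_-$. From $\mathcal H1=q_+$ we get $1\pm h=2\mathcal H^{-1}q(\pm\,\cdot)>0$. Outside $[-M,M]$, the bounded function $h-\operatorname{sgn}$ solves $\mathcal Du=u$. So $h-\operatorname{sgn}$, $h'$ and $h''$ are $O(e^{-|x|/C})$.

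The infinite measure

$$\pi(dx,\varepsilon)=\tfrac12\big(1+\varepsilon h(x)\big)\,dx$$

is invariant. To see this, run a two-sided Brownian motion with Lebesgue marginals, and let $\varepsilon$ be determined by the last atom that sets it. Time reversal gives $E[\varepsilon\mid x]=\int_0^\infty e^{-t\mathcal H}q_-\,dt=h$.

Under $\pi$, the states reached just after flips have intensity $\rho(dx,\varepsilon)=\frac12(1-\varepsilon h)\,q(\varepsilon x)\,dx$. Summing over $\varepsilon$ with weights $1$ and $\varepsilon$ gives the densities

$$a_+=\tfrac12(q_+-q_-h),\qquad a_-=\tfrac12(q_--q_+h)=-\tfrac12\mathcal Dh .$$

Both decay exponentially, and

$$m(\sigma):=\int a_+\,dx>0,\qquad \int a_-\,dx=0,\qquad \int x\,a_-\,dx=\frac{\sigma^2}{2}.\tag{3}$$

These bounds are locally uniform in $\sigma$, and $h$ and $m$ are continuous in $\sigma$ by the resolvent identity. Two random amplitudes will appear throughout:

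$$A_+=\frac{\langle m^2/\sigma\rangle}{\langle m\rangle},\qquad A_-=\frac{\langle\sigma\rangle}{2\langle m\rangle}.\tag{4}$$

By the Cauchy–Schwarz inequality, $A_+A_-\ge\frac12$, with equality when $m(\sigma_t)/\sigma_t$ is constant.

### 2.4 Martingale representation of the number of moves

We return to variable volatility, with one threshold. Tanaka's formula and the occupation formula give, for any stopping time $s$,

$$E_s\int_s^{s+t}|g(x_u)|\,du\le C\sqrt t\,\|g\|_{L^1}.\tag{5}$$

Call a time $s$ *late* if $\varepsilon_sx_s<-M$.

**Proposition 1.** *For every stopping time $s$, every $t\ge1$ and every $k\ge0$, there is a constant $C$, independent of $s$ and $t$, such that*

$$E_s\Big[\big(1+N(s,s+t]/\sqrt t\,\big)^k;\ N(s,s+t]>0\Big]\le Ce^{-|x_s|/(C\sqrt t)}+C\,\mathbf 1_{s\text{ late}} .\tag{6}$$

*The expected integrals of the two terms over $s\in[0,\nu]$ are $O(\sqrt{t\nu})$ and $O(\sqrt\nu)$ respectively.*

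*Proof.* Take $h$ and $a_+$ for the constant volatility $\sigma_s$. By (2), $r-a_+=\mathcal L(\varepsilon h/2)$. Itô's formula gives

$$N(s,s+t]=\int_s^{s+t}a_+(x_u)\,du+\tfrac12\big[\varepsilon_uh(x_u)\big]_s^{s+t}-\tfrac14\int_s^{s+t}(\sigma_u^2-\sigma_s^2)\,\varepsilon_uh''(x_u)\,du+\mathcal M_t ,\tag{7}$$

where $\mathcal M$ is a martingale with bracket at most $C\int(r+h'^2)\,du$. By (5), $E_sN(s,s+t]\le C\sqrt t$. It follows that $E_s\mathcal M_t^2\le C\sqrt t$. Applying the first bound at successive flips gives $E_s\binom{N(s,s+t]}{j}\le(C\sqrt t)^j$ for every integer $j$.

If $s$ is not late, no flip occurs before $x$ visits $[-M,M]$. The exponential martingale inequality and the Cauchy–Schwarz inequality now give (6).

The first integral is bounded by (5). At late times the flip rate is $1$, so their expected measure is at most $EN(0,\nu]\le C\sqrt\nu$. ∎

## 3 The covariance and the waiting times of the moves

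### 3.1 Laws of large numbers

**Proposition 2.**

*(a) Fix $\tau$. Let $\Phi$ be a measurable function of the times and signs of the moves in $(0,\tau]$. Suppose that it vanishes when there is no move and is bounded by a polynomial in their number. If $\Phi_s$ denotes its value on $(s,s+\tau]$, then*

$$\nu^{-1/2}\int\Phi_s\,ds\to\langle E_\pi\Phi\rangle .$$

*(b) Let $1\ll\tau\ll\nu$. Let $\Phi$ be a function of a nondecreasing path $w$ on $[0,1]$. Suppose that it is continuous for the uniform norm, vanishes at $w=0$, and is bounded by a polynomial in $w(1)$. Put $\Phi_s=\Phi\big(N(s,s+\tau\,\cdot\,]/\sqrt\tau\big)$. Then*

$$(\tau\nu)^{-1/2}\int\Phi_s\,ds\to\Big\langle\int_{\mathbb R}E\,\Phi\big(m(\sigma)\,\ell^{\xi,\sigma}\big)\,d\xi\Big\rangle,$$

*where $\ell^{\xi,\sigma}$ is the occupation density process at $0$ of $\xi+\sigma B$.*

*Proof.* It suffices to treat one threshold $y$. Windows that overlap an end of $[0,\nu]$ contribute $O_P(\tau)$, which is negligible. We use two general facts.

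First, the variables $\Phi_s-E_s\Phi_s$ are orthogonal at distances larger than $\tau$. By Proposition 1, their integral has variance at most $C\tau\sqrt{\tau\nu}=o(\tau\nu)$. So we may replace $\Phi_s$ by $E_s\Phi_s$.

Second, let $\varphi(\xi,\sigma)$ be continuous in $\sigma$ and $O(e^{-|\xi|/C})$. Then

$$(\tau\nu)^{-1/2}\int_0^\nu\varphi(x_s/\sqrt\tau,\sigma_s)\,ds\to\Big\langle\int\varphi(\xi,\sigma)\,d\xi\Big\rangle.\tag{8}$$

Indeed, the left side is the integral over $\xi$ of $\varphi(\xi,\sigma_t)$ against the occupation density of $P$ at level $y+\xi\sqrt{\tau/\nu}$. Local times are jointly continuous, so dominated convergence applies.

*Proof of (b).* Divide (7) by $\sqrt\tau$. Uniformly for $t\le\tau$, the last three terms are $O(\varpi(\tau/\nu)+\tau^{-1/4})$ in conditional mean. By the Dambis–Dubins–Schwarz theorem, $v\mapsto x_{s+\tau v}/\sqrt\tau$ is a Brownian motion started at $\xi=x_s/\sqrt\tau$ and run with a clock of derivative $\sigma_s^2+o(1)$. The occupation formula and the continuity of Brownian local time then show that the first term differs by $o_P(1)$, in uniform norm, from a copy of $m(\sigma_s)\ell^{\xi,\sigma_s}$.

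With the moments (6), this gives

$$E_s\Phi_s=\varphi(\xi,\sigma_s)+o(1),\qquad \varphi(\xi,\sigma)=E\,\Phi\big(m(\sigma)\ell^{\xi,\sigma}\big),$$

uniformly for bounded $\xi$. Late times and large $|\xi|$ are negligible by (5) and (6). We conclude by (8).

*Proof of (a).* Fix $R>0$ and work with $E_s\Phi_{s+R}$. After time $s$, couple $x$ with $x^0_u=x_s+\sigma_s(B_u-B_s)$, using the same atoms and the same initial $\varepsilon$. The conditional probability that their flips differ before time $s+R+\tau$ is at most

$$\sum_\pm E_s\int_s^{s+R+\tau}|q(\pm x_u)-q(\pm x_u^0)|\,du .$$

This tends to zero uniformly: write $q$ as a Lipschitz function plus a function of small $L^1$ norm, and use (5). The same coupling shows that the constant volatility expectations are continuous in $\sigma$.

Write $E_{x,\varepsilon}\Phi=f+\varepsilon g$ for volatility $\sigma_s$. The difference between $E_s\Phi_{s+R}$ and $\mathcal P_R(f+\varepsilon g)(x_s,\varepsilon_s)$ is uniformly $o(1)$ and obeys a bound of the form (6). Its integral is therefore $o_P(\sqrt\nu)$. By (2),

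$$\mathcal P_R(f+\varepsilon g)=\varphi(x,\sigma)+(\varepsilon-h(x))\,e^{-R\mathcal H}g ,$$

where $\varphi$ is the average of the left side over $\varepsilon$ with weights $(1+\varepsilon h)/2$. The function $\varphi$ decays exponentially, and $\int\varphi\,dx=E_\pi\Phi$ by invariance. So (8) applies to it.

The last term is at most $Ce^{-R/C}(e^{-|x_s|/C}+\mathbf 1_{s\text{ late}})$, with $C$ independent of $R$. Its integral has mean at most $Ce^{-R/C}\sqrt\nu$. Let $R\to\infty$. ∎

For constant volatility, the densities of pairs of moves at lag $t>0$, without and with their signs, are

$$C_+(t)=\int\mathcal P_tr\,d\rho,\qquad C_-(t)=\int\varepsilon\,\mathcal P_t(-\varepsilon r)\,d\rho .$$

Set $c_\pm=\langle C_\pm\rangle/\langle m\rangle$ and $Q_\pm(\tau)=\int\tilde J_\pm(s,s+\tau]^2\,ds$.

**Corollary 1.** *We have $N_\nu/\sqrt\nu\to\langle m\rangle$. For every bounded, even, compactly supported Borel function $w$,*

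$$\frac1{N_\nu}\iint w(t-s)\,d\tilde J_\pm(s)\,d\tilde J_\pm(t)\to w(0)+2\int_0^\infty w\,c_\pm .\tag{9}$$

*For $1\ll\tau\ll\nu$,*

$$\frac{Q_\pm(\tau)}{N_\nu}\sim A_\pm\gamma_\pm\tau^{1\pm1/2},\qquad \gamma_+=\frac{8}{3\sqrt{2\pi}},\quad\gamma_-=\sqrt{\frac8\pi}.\tag{10}$$

*Proof.* The first claim is part (a) with $\Phi=N(0,1]$. The total masses of $J_+$ and $J_-$ are $O_P(\sqrt\nu)$ and $O_P(1)$, so centring is negligible in (9) and (10). For (9), apply (a) to

$$\Phi=\sum_{t_i\le1}\sum_{j>i}\chi^\pm_i\chi^\pm_j\,w(t_j-t_i).$$

For $Q_+$, apply (b) to $\Phi(w)=w(1)^2$, and use

$$\int E(\ell_1^{\xi,\sigma})^2\,d\xi=2\int_0^1\frac{(1-u)\,du}{\sigma\sqrt{2\pi u}}=\frac{\gamma_+}{\sigma}.$$

For $Q_-$, note that $J_-(s,s+\tau]^2=\mathbf 1\{\varepsilon_{s+\tau}\neq\varepsilon_s\}$ at one threshold. The times at which $\varepsilon\ne\operatorname{sgn}x$ have measure $O_P(\sqrt\nu)$, so we may use $\mathbf 1\{x_sx_{s+\tau}<0\}$ instead. The two general facts of the last proof apply, with $\varphi(\xi,\sigma)=\mathbb P(\sigma B_1>|\xi|)$. Its integral is $\sigma\gamma_-/2$. ∎

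### 3.2 The waiting times

Let $g_i=t_{i+1}-t_i$, with $g_{N_\nu}=\infty$, and let $\operatorname{av}$ denote the average over $1\le i\le N_\nu$. Put

$$U(\tau)=\operatorname{av}\min(g_i,\tau),\qquad\kappa=2\gamma_-A_- .$$

**Proposition 3.** *For every $\delta>0$,*

$$\lim_{R\to\infty}\limsup_{\nu\to\infty}\ \mathbb P\Big(\ell_1>0,\ \sup_{R\le\tau\le\nu/R}\Big|\frac{U(\tau)}{\kappa\sqrt\tau}-1\Big|>\delta\Big)=0 .$$

*Proof.* The quantity $N_\nu U(\tau)$ is the measure of the set of $s$ such that $(s,s+\tau]$ contains a move. Define $V(\tau)$ in the same way, with visits of $P$ to a threshold in place of moves.

We use a theorem of Lévy [17, Ch. XII, §2]. Almost surely, for all $t$, the number of Brownian excursions longer than $\eta$ before time $t$, multiplied by $\sqrt{\pi\eta/2}$, tends to the local time as $\eta\to0$. We apply the $C^1$ time change that turns $P$ into a Brownian motion, and integrate in $\eta$. This gives, almost surely,

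$$V(\tau)/\sqrt{\tau\nu}\to\sqrt{8/\pi}\,\langle\sigma\rangle=\kappa\langle m\rangle\qquad\text{as }\tau/\nu\to0 .$$

The left side depends only on $\tau/\nu$. We claim that, for $4\le\tau\le\nu$,

$$E\,|N_\nu U(\tau)-V(\tau)|\le C\tau^{-1/8}\sqrt{\tau\nu}+C\tau .\tag{11}$$

Fix a threshold and $s\in[0,\nu-\tau]$. Let $T_s$ be the first time after $s$ at which $|x|\le M$. By (5) and the exponential martingale inequality, the set $\mathcal S=\{s\in[0,\nu]:T_s\le s+\tau\}$ has mean measure at most $C\sqrt{\tau\nu}$. Suppose that $(s,s+\tau]$ contains a flip but no zero of $x$, or the reverse. Then one of three cases holds.

- The time $s$ is late. This contributes at most $C\sqrt\nu$.
- We have $\tau-\sqrt\tau<T_s-s\le\tau$. An excursion outside $[-M,M]$ that contains such times contains at most $\sqrt\tau$ of them in measure, and at least $\tau-\sqrt\tau$ of $\mathcal S$. This contributes at most $C\sqrt\nu$.
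- We have $s\in\mathcal S$, and $(T_s,T_s+u]$ lacks a zero or a flip, where $u=\sqrt\tau$.

In the last case, the conditional probability of having no zero is at most $Cu^{-1/2}$. For flips, suppose for instance that $\varepsilon_{T_s}=1$. By time change and the arcsine law, $x$ spends a time at least $\sqrt u$ below $-M$, except with probability $Cu^{-1/4}$. The probability of spending that time there without a flip is at most $e^{-\sqrt u}$. This proves (11).

Divide (11) by $\sqrt{\tau\nu}$ and sum over a geometric grid in $[R,\nu/R]$. The sum tends to zero as $R\to\infty$, uniformly in $\nu$. The ratio of the grid can be arbitrarily close to one, and $U$ is monotone. The result follows. ∎

Since $U$ is concave, we obtain two consequences. First, $U(\tau)/\sqrt\tau$ and its inverse are $O_P(1)$, uniformly on $[\frac12,\nu]$. Second, the right derivative of $U$ satisfies

$$\operatorname{av}\mathbf 1\{g_i>\tau\}\sim\frac{\kappa}{2\sqrt\tau},\tag{12}$$

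uniformly on any range $[\tau_1,\tau_2]$ with $1\ll\tau_1\le\tau_2\ll\nu$.

### 3.3 The limiting spectra

**Proposition 4.** *For some $\eta>0$, the functions*

$$S_\pm(\omega)=1+\widehat c_\pm(i\omega)+\widehat c_\pm(-i\omega)$$

*are defined by analytic continuation in the sector $|\arg\omega|<\eta$. In this sector, $S_\pm=1+O(1/|\omega|)$ at infinity and $S_\pm\sim A_\pm\omega^{\mp1/2}$ at zero. Moreover, $S_\pm(\omega)>0$ for $\omega>0$.*

*Proof.* We work at constant $\sigma$, with locally uniform bounds, and then average with $\langle\cdot\rangle$.

The operator $\mathcal G_z=(z-\mathcal D)^{-1}$ has kernel $e^{-\sqrt{2z}|x-y|/\sigma}/(\sigma\sqrt{2z})$. On bounded functions, its norm is at most $C/|z|$ for $|\arg z|\le3\pi/4$. In a sector $|\arg z|\le\pi/2+\eta$, the operator $(z+\mathcal H)^{-1}$ is analytic with norm at most $C/(1+|z|)$. This follows from a Neumann series for large $z$, and from the decay of $e^{-t\mathcal H}$ for bounded $z$. By (2),

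$$(z-\mathcal L)^{-1}(F+\varepsilon G)=f+\varepsilon g,\qquad g=(z+\mathcal H)^{-1}G,\quad f=\mathcal G_z(F+q_-g).\tag{13}$$

This gives the continuation and the bound at infinity.

For $C_+$ we have $F=q_+/2$ and $G=-q_-/2$. As $z\to0$, $g$ is bounded and $F+q_-g=a_++O(z)$ in the uniform norm. Therefore

$$\widehat C_+(z)=\int(a_+f+a_-g)=\frac{m^2}{\sigma\sqrt{2z}}+O(1).$$

For $C_-$ we have $F=q_-/2$ and $G=-q_+/2$. With $v_z=(z+\mathcal H)^{-1}1$, we find $g=(zv_z-1)/2$ and $f=\frac z2\mathcal G_z(q_-v_z)$. The function $q_-v_z$ is the sum of $\operatorname{sgn}$, a fixed exponentially decaying function, and a term that is uniformly $O(z)$. Since $\int a_-=0$, the last two contribute $O(z)$ to $\int a_-f$. Also

$$z\,\mathcal G_z\operatorname{sgn}=\operatorname{sgn}(x)\,\big(1-e^{-\sqrt{2z}|x|/\sigma}\big).$$

Using (3), we get

$$\widehat C_-(z)=\int(a_-f+a_+g)=-\frac m2+\frac{\sigma\sqrt{2z}}4+O(z).$$

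These two expansions give the behaviour of $S_\pm$ at zero.

It remains to prove positivity. Let $\chi=1$ or $\chi=-\varepsilon$ according to the case. Put $u=(i\omega-\mathcal L)^{-1}(\chi r)$ and $u^*(x,\varepsilon)=u(x,-\varepsilon)$, so that $\widehat C_\pm(i\omega)=\int\chi r\,u^*\,d\pi$.

Where $\varepsilon x>M$, the bounded function $u$ solves $\mathcal Du=i\omega u$, so it decays exponentially. Where $\varepsilon x<-M$, the density of $\pi$ decays exponentially. Integration by parts therefore gives $\int\mathcal L|u|^2\,d\pi=0$. Expanding this identity, with $\mathcal Lu=i\omega u-\chi r$, we obtain

$$m+2\operatorname{Re}\widehat C_\pm(i\omega)=\int\Big(\sigma^2|\partial_xu|^2+r\,|\chi+u^*-u|^2\Big)\,d\pi .$$

If the right side vanished, each $u(\cdot,\varepsilon)$ would be constant, hence zero by the decay. The right side would then equal $m>0$, a contradiction. ∎

We extend $S_\pm$ evenly to the real line. The bound $|\widehat c_\pm(z)|\le C(1+|z|^{-1/2})$ shows that $S_\pm$ is the Fourier transform of $\delta_0+c_\pm(|t|)$.

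## 4 Non-parametric estimation of the kernel

### 4.1 The estimator

Choose a bin width $\Delta$ and a maximal lag $\tau=K\Delta$, with $K$ an integer. The normalized empirical spectra are

$$S^e_\pm(\omega)=\frac1{\tau N_\nu}\int\Big|\sum_{k=0}^{K-1}e^{-i\omega k\Delta}\,\tilde J_\pm\big(s+k\Delta,\,s+(k+1)\Delta\big]\Big|^2ds .$$

They are the discrete Fourier transforms of the empirical covariances of the binned data, with a triangular lag window. For an even spectrum $S$, put

$$\mathcal O[S](z)=\exp\Big(-\frac1\pi\int_0^\infty\frac{z\,\log S(\omega)}{z^2+\omega^2}\,d\omega\Big),\qquad\operatorname{Re}z>0 .\tag{14}$$

This is the minimal phase, or outer, function of modulus $S^{-1/2}$ on the imaginary axis. The estimator is defined by

$$1-\widehat{\phi^e_\pm}=\mathcal O[S^e_\pm].$$

It is the bisymmetric estimator of [1], to which we have added the lag window so that the spectra are nonnegative. The kernel $\phi^e_+$ is also the one-dimensional estimate for the unsigned moves.

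### 4.2 The limit kernel

**Theorem 1.** *Assume **H1** and **H2**. On $\{\ell_1>0\}$ there are locally integrable functions $\phi_\pm$ on $[0,\infty)$, continuous for $t>0$, such that*

$$\lim_{\tau\to\infty}\ \lim_{\Delta\to0}\ \lim_{\nu\to\infty}\widehat{\phi^e_\pm}(z)=\widehat\phi_\pm(z),\qquad\operatorname{Re}z>0 .$$

*They satisfy $\int_0^\infty\phi_+=1$ and, as $t\to\infty$,*

$$\phi_+(t)\sim\frac{t^{-5/4}}{4\,\Gamma(3/4)\sqrt{A_+}},\qquad\phi_-(t)\sim-\frac{t^{-3/4}}{\Gamma(1/4)\sqrt{A_-}} .\tag{15}$$

*Put $\phi^d=(\phi_++\phi_-)/2$ and $\phi^a=(\phi_+-\phi_-)/2$. Then $\phi^d<0<\phi^a$ at large lags, and*

$$\sqrt{\phi^a(t)^2-\phi^d(t)^2}\sim\frac\alpha t,\qquad\alpha=\frac{(2A_+A_-)^{-1/4}}{2\sqrt\pi}\le\frac1{2\sqrt\pi}.\tag{16}$$

*Proof.* We drop the index $\pm$ and write $p=\pm\frac14$.

*Convergence.* Fix $\Delta$ and $\tau$. By (9), the finitely many coefficients of $S^e$ converge. Hence $S^e$ converges uniformly to

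$$S^{\Delta,\tau}(\omega)=\int S(\xi)\,\frac{|\widehat\psi_\omega(i\xi)|^2}{2\pi\tau}\,d\xi ,$$

where $\psi_\omega$ equals $e^{-i\omega k\Delta}$ on the $k$-th bin of $(0,\tau]$ and vanishes elsewhere. This is an average of $S$ against a probability density bounded by $\tau/2\pi$. By Proposition 4, it lies between two positive bounds that do not depend on $\Delta$ or $\omega$.

As $\Delta\to0$, it tends to the convolution $S^\tau$ of $S$ with the Fejér kernel. As $\tau\to\infty$, $S^\tau$ tends to $S$ away from zero, and

$$C^{-1}\min(1,|\omega|^{1/2})\le S^\tau(\omega)\le C(1+|\omega|^{-1/2}),$$

with $C$ depending on the path but not on $\tau$. The lower bound holds because the kernel is symmetric. The upper bound holds because the Fejér averages of $|\omega|^{-1/2}$ are $O(|\omega|^{-1/2})$. Dominated convergence in (14) identifies the triple limit as $1-\mathcal O[S]$.

*Continuation.* By Proposition 4, we can reduce $\eta$ so that $S$ is analytic and has no zero in $|\arg\omega|\le\eta$. Define

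$$R(\omega)=\log\Big[S(\omega)\Big(\frac{\omega^2}{1+\omega^2}\Big)^p\Big],$$

with the branch that is real for $\omega>0$. In the sector, $R$ is analytic and bounded. It tends to $\log A$ at zero and is $O(1/|\omega|)$ at infinity. We have

$$\mathcal O[S](z)=\Big(\frac z{1+z}\Big)^pe^{-I(z)},\qquad I(z)=\frac1\pi\int_0^\infty\frac{zR(\omega)}{z^2+\omega^2}\,d\omega .$$

Rotating the ray of integration by $\pm\eta$ continues $I$ to $|\arg z|\le(\pi+\eta)/2$. For each such $z$, one of the rays satisfies $|z^2+\omega^2|\ge(|z|^2+|\omega|^2)/C$. So $I(z)\to\frac12\log A$ at zero, and $I(z)=O(\log|z|/|z|)$ at infinity. In this sector, therefore,

$$\mathcal O[S](z)\sim A^{-1/2}z^p\quad(z\to0),\qquad|1-\mathcal O[S](z)|\le C|z|^{-1/2}.$$

*Inversion.* Integrate upwards along the boundary of the sector and define

$$\phi(t)=\frac1{2\pi i}\int e^{zt}\big(1-\mathcal O[S](z)\big)\,dz .$$

Then $\phi$ is real and continuous, and $|\phi(t)|\le Ct^{-1/2}$. Cauchy's formula gives $\widehat\phi=1-\mathcal O[S]$. The constant $1$ contributes nothing to the integral. Substituting $z=\zeta/t$, and using dominated convergence and Hankel's formula, we get

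$$t^{1+p}\phi(t)\to-\frac{A^{-1/2}}{2\pi i}\int e^\zeta\zeta^p\,d\zeta=-\frac{A^{-1/2}}{\Gamma(-p)} .$$

This is (15). In particular $\phi_+$ is integrable, and $\int\phi_+=1-\mathcal O[S_+](0+)=1$. Finally, (16) follows from $(\phi^a)^2-(\phi^d)^2=-\phi_+\phi_-$, from $\Gamma(\frac14)\Gamma(\frac34)=\pi\sqrt2$, and from $A_+A_-\ge\frac12$. ∎

### 4.3 Intermediate time scales

Theorem 1 lets $\nu$ grow first. We now let the maximal lag grow with $\nu$ at any rate below that of the window. Define

$$f_\pm(\omega)=\int_{\mathbb R}|\omega-\xi|^{\mp1/2}\,\frac{1-\cos\xi}{\pi\xi^2}\,d\xi,\qquad F_\pm=\mathcal O[f_\pm].$$

These functions contain no parameter. Each $f_\pm$ is continuous, positive and equivalent to $|\omega|^{\mp1/2}$ at infinity. So (14) gives $F_\pm(\zeta)\sim\zeta^{\pm1/4}$ as $\zeta\to+\infty$.

**Theorem 2.** *Assume **H1** and **H2**. Let $1\ll\tau\ll\nu$ and $\Delta/\tau\to0$. On $\{\ell_1>0\}$, locally uniformly for $\operatorname{Re}\zeta\ge0$,*

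$$\tau^{\pm1/4}\Big(1-\widehat{\phi^e_\pm}(\zeta/\tau)\Big)\to A_\pm^{-1/2}F_\pm(\zeta).$$

*In particular, the estimated branching ratio $n_{\rm spec}=\widehat{\phi^e_+}(0)$ satisfies*

$$1-n_{\rm spec}\sim(\gamma_+A_+)^{-1/2}\,\tau^{-1/4}.$$

Since $n_{\rm spec}=1-S_+^e(0)^{-1/2}$, this also covers the variance-to-mean estimator of [10], computed with sliding windows.

*Proof. The spectra.* Let $w$ be the piecewise linear interpolation, with mesh $1/K$, of $(1-|u|)_+\cos\omega u$. We have

$$w(v)=\int_{(0,1]}(u-|v|)_+\,w''(du),\qquad Q_\pm(v)=\iint(v-|t-s|)_+\,d\tilde J_\pm\,d\tilde J_\pm .$$

It follows that

$$\tau^{\mp1/2}S_\pm^e(\omega/\tau)=\int_{(0,1]}\frac{Q_\pm(u\tau)}{N_\nu\,\tau^{1\pm1/2}}\,w''(du).\tag{17}$$

Before centring, $Q_+(u\tau)\le Q_+(\tau)$ and, with high probability, $Q_-(u\tau)\le N_\nu U(\tau)$. So the integrand is bounded, uniformly in $u$, by a quantity that converges in probability. By (10), it tends to $A_\pm\gamma_\pm u^{1\pm1/2}$ along every sequence of arguments tending to $u>0$.

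The measures $w''$ converge weakly, and their total variation on $(0,\delta]$ is at most $C\delta(1+\omega^2)$ for $\delta\le1$. Thus (17) converges in probability. Its limit is $A_\pm f_\pm(\omega)$, because

$$\gamma_\pm u^{1\pm1/2}=\frac1{2\pi}\int|\xi|^{\mp1/2}\,\frac{4\sin^2(u\xi/2)}{\xi^2}\,d\xi$$

and the last fraction is the Fourier transform of $(u-|\cdot|)_+$.

It is enough to prove the theorem along a further subsequence of any subsequence. We may therefore assume that, almost surely, (17) converges for all rational $\omega$ and is at most $B(1+\omega^2)$ for some finite $B$.

*The square roots.* Put $G_\nu(\zeta)=\tau^{\mp1/4}/\mathcal O[S^e_\pm](\zeta/\tau)$. By the Fejér–Riesz theorem, $G_\nu$ is the Laplace transform of a signed measure on $[0,1]$. It has no zero for $\operatorname{Re}\zeta>0$ and is positive on $(0,\infty)$. Also $|G_\nu(i\omega)|^2$ equals (17). The Phragmén–Lindelöf principle gives

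$$|G_\nu(\zeta)|\le C\sqrt B\,(1+|\zeta|)\,e^{\max(0,-\operatorname{Re}\zeta)} .$$

So the $G_\nu$ form a normal family of entire functions. By the Paley–Wiener–Schwartz theorem, any limit $G$ is the Laplace transform of a distribution on $[0,1]$. It satisfies $|G(i\omega)|^2=A_\pm f_\pm(\omega)$, and it has no zero for $\operatorname{Re}\zeta>0$ by Hurwitz's theorem.

The function $G/(1+\zeta)$ is bounded in that half-plane and analytic across its boundary. Its inner factor can therefore only be $e^{-a\zeta}$ with $a\ge0$. The distribution is then supported in $[a,1]$, and its autocorrelation in $[a-1,1-a]$. But this autocorrelation is the inverse Fourier transform of $A_\pm f_\pm$. Away from zero, that is a nonzero multiple of $(1-|u|)_+|u|^{-1\pm1/2}$. Hence $a=0$ and $G=\sqrt{A_\pm}/F_\pm$.

This function has no zero in the closed half-plane, so we may take inverses. The last claim follows from $f_+(0)=\gamma_+$. ∎

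### 4.4 Some particular cases

**Constant volatility.** Here $A_+A_-=\frac12$. So $\alpha=1/(2\sqrt\pi)\simeq0.28$ for every response function satisfying **H2**.

**Pure rounding.** For $q=\mathbf 1_{x>0}$ we have $q_+=1$ almost everywhere, $h=\operatorname{sgn}(x)(1-e^{-\sqrt2|x|/\sigma})$ and $m=\sigma/\sqrt2$. Formula (13) gives

$$\widehat c_+(z)=\frac1{2\sqrt z\,(1+\sqrt z)\sqrt{1+z}},\qquad\widehat c_-(z)=-\frac1{2(1+z)(1+\sqrt z)} .$$

The volatility has disappeared. Every efficient price satisfying **H1** thus gives the same deterministic limit kernel, with $A_\pm=1/\sqrt2$ and $\alpha=1/(2\sqrt\pi)$. In this example each flip sends the true flip rate to zero, and yet the limiting branching ratio is one.

## 5 Maximum likelihood estimation

We now fit a one-dimensional Hawkes process to the unsigned moves, as in [7, 9]. The kernel is $n\,k(t)$, where $k$ is a probability density, $\mu>0$ and $n\ge0$. Put

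$$K_i=\sum_{j\le i}k(t_{i+1}-t_j)\quad(i<N_\nu),\qquad K_{N_\nu}=0,\qquad\theta=\operatorname{av}\int_0^{\nu-t_i}k .$$

The term $K_{N_\nu}=0$ accounts for the first move. The log-likelihood is

$$\sum_i\log(\mu+nK_i)-\mu\nu-n\theta N_\nu .$$

Optimizing over a common factor in $(\mu,n)$ reduces the problem to maximizing

$$\mathcal C=\operatorname{av}\log(\mu+nK_i),\qquad\mu=p\bar\lambda,\quad n=\frac{1-p}\theta,\quad0<p\le1 .$$

At a maximum, the first order conditions read

$$p=\operatorname{av}\frac\mu{\mu+nK_i},\qquad\operatorname{av}\frac{K_i}{\mu+nK_i}\le\theta\le1 .\tag{18}$$

### 5.1 Exponential kernel

Let $k(t)=\beta e^{-\beta t}$. Put $Z(t)=\sum_{t_j\le t}e^{-\beta(t-t_j)}$ and $Z_i=Z(t_i)\ge1$. Then $K_i=\beta Z_ie^{-\beta g_i}$.

**Lemma 1.** *If $1\ll1/\beta\ll\nu$, then $\operatorname{av}\log(\sqrt\beta Z_i)$ converges to a finite random variable $\Xi$ that does not depend on the sequence $\beta$.*

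*Proof.* Put $\tau=1/\beta$ and $z=Z/\sqrt\tau$, and let $z$ decay freely after time $\nu$. Let $v_t=N(t-\tau,t]/\sqrt\tau$. By Proposition 1, $\int Ev_t^k\,dt\le C\sqrt{\tau\nu}$ for every $k>0$. Since $z_t\le\sum_{j\ge0}e^{-j}v_{t-j\tau}$, the same holds for $z$.

The total increment of $z\log z-z$ over $[0,\infty)$ is zero. Its jump at $t_i$ is $\tau^{-1/2}(\log z_{t_i}+O(1/Z_i))$. Hence

$$\sum_i\log z_{t_i}=\tau^{-1/2}\int z\log z\,dt+O\Big(\sum_i1/Z_i\Big).$$

The same argument for $\sqrt Z$, whose jumps are at least $1/(2Z_i)$, gives

$$\sum_i1/Z_i\le\tau^{-3/4}\int\sqrt z\,dt=o_P(\sqrt\nu).$$

Write $z=z^R+z'$, where $z^R$ keeps only the moves of the last $R\tau$ time units. We have $|z\log z-z^R\log z^R|\le C\sqrt{z'}\,(1+z)$. By the moment bounds and the Cauchy–Schwarz inequality, the integral of the right side has mean at most $Ce^{-R/2}\sqrt{\tau\nu}$.

By Proposition 2(b), $(\tau\nu)^{-1/2}\int z^R\log z^R\,dt$ has a limit that does not depend on the sequence $\tau$. Let $R\to\infty$ and divide by $N_\nu/\sqrt\nu$. ∎

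**Theorem 3.** *Assume **H1** and **H2**. On $\{\ell_1>0\}$, with high probability, the exponential likelihood attains its maximum over all $\mu>0$, $n\ge0$, $\beta>0$. Any maximizer satisfies*

$$(1-n_{\exp})\log\nu\to1,\qquad\beta_{\exp}\log\nu\to\frac{\pi}{16A_-^2}.$$

*Proof.* Put $L=\frac12\log\nu$ and $y=\beta L$. By Corollary 1, $\log\bar\lambda=-L+O_P(1)$. Below, $B$ and $c$ are positive random variables that do not depend on the parameters, with $B$ and $1/c$ of order $O_P(1)$.

*Step 1: three uniform bounds.* Proposition 1, applied at each move, gives $E\sum_iZ_i\le C\sqrt\nu\,(1+\beta^{-1/2})$. Normalize this bound and sum it over $y=2^j$, $j\in\mathbb Z$, with weights $(1+j^2)^{-1}$. Since $Z_i$ is monotone in $\beta$, we get

$$\operatorname{av}Z_i\le B(1+\beta^{-1/2})(1+\log^2y)\qquad\text{for all }\beta>0 .\tag{19}$$

Next, $EN((1-\delta)\nu,\nu]\le C\sqrt{\delta\nu}$. So half of the moves precede $(1-c)\nu$, and $\theta\ge c\min(1,\beta\nu)$ after changing $c$.

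Finally, the move rate is bounded. With high probability, each unit interval therefore contains at most $CL$ moves. For each fixed $y_0>0$, it follows that, uniformly in $y\ge y_0$,

$$\max_iZ_i\le CL^2,\qquad1-\theta=Z(\nu)/N_\nu=o_P(1/L).\tag{20}$$

*Step 2: extreme values of $y$.* We bound $\mathcal C$ in four ranges, for every $p$.

If $\beta\le1/\nu$, then $nK_i\le\beta N_\nu/\theta\le B\bar\lambda$. So $\mathcal C\le-L+B$.

If $1/\nu\le\beta\le1/L$, then $\bar\lambda\le B\sqrt\beta$. Jensen's inequality and (19) give

$$\mathcal C+\tfrac12\log L\le\tfrac12\log y+\log(1+\log^2y)+B .$$

If $1/L\le\beta\le L$, then with high probability $\mu+nK_i\le3\beta Z_i\,e^{-\min(\beta g_i,L/2)}$ for all $i$. Moreover, $\operatorname{av}\min(\beta g_i,L/2)=\beta\,U(L/2\beta)\ge c\sqrt y$. Hence

$$\mathcal C+\tfrac12\log L\le\log y+\log(1+\log^2y)-c\sqrt y+B .$$

If $\beta\ge L$, put $Y_i=\sum_{j\le i}u^{-1}e^{-u/4}$ with $u=t_{i+1}-t_j$, and $Y_{N_\nu}=0$. Then $K_i\le2Y_ie^{-Lg_i/2}$. So, with high probability,

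$$\mu+nK_i\le4(1+Y_i)\,e^{-\frac L2\min(g_i,1)} .$$

We have $\log(1+Y_i)\le\sqrt{Y_i}\le\sum_ju^{-1/2}e^{-u/8}$. As the move rate is bounded, the sum of this over $i$ has mean at most $C\,EN_\nu$. Thus $\mathcal C\le B-\frac L2U(1)\le B-cL$.

*Step 3: $y$ in a compact subset of $(0,\infty)$.* Fix $\delta\in(0,\frac12)$ and write

$$\mu+nK_i=\beta Z_i\Big(ne^{-\beta g_i}+\frac{p\bar\lambda}{\beta Z_i}\Big).$$

By (20), $\log(\beta Z_i/\bar\lambda)=L(1+o_P(1))$ uniformly in $i$ and $y$. With high probability, the bracket is therefore at most

$$(n+e^{-\delta L})\,e^{-\min(\beta g_i,(1-2\delta)L)} .$$

For $p=1/L$, it is at least $(1-1/L)\,e^{-\min(\beta g_i,(1+\delta)L)}$.

Lemma 1 holds uniformly in $y$, by monotonicity of $Z_i$ in $\beta$. Together with Proposition 3, it gives, uniformly in $y$,

$$\mathcal C+\tfrac12\log L\le\Xi+\tfrac12\log y-\kappa\sqrt{(1-2\delta)y}+\log(n+e^{-\delta L})+o_P(1)\qquad\text{for all }p,$$

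$$\mathcal C+\tfrac12\log L\ge\Xi+\tfrac12\log y-\kappa\sqrt{(1+\delta)y}-o_P(1)\qquad\text{for }p=1/L .$$

Compare the second line, at $y=1$, with Step 2. With probability arbitrarily close to one, the supremum can be restricted to a compact range of $y$. It is attained there, because $\mathcal C\to-\infty$ as $p\to0$.

The function $\frac12\log y-\kappa\sqrt y$ has a unique maximum, at $\kappa\sqrt y=1$. Also $n\le1/\theta=1+o_P(1)$. Since $\delta$ is arbitrary, any maximizer satisfies

$$n\to1,\qquad\kappa\sqrt y\to1 .$$

As $\kappa^2=32A_-^2/\pi$, this gives the limit of $\beta_{\exp}\log\nu=2y$.

*Step 4: the value of $p$.* By (18),

$$p=\operatorname{av}\frac1{1+e^{L_i-\beta g_i}},\qquad L_i=\log\frac{n\beta Z_i}{p\bar\lambda}.$$

The term $i=N_\nu$ shows that $p\ge1/N_\nu$. Hence $\max_iL_i\le3L$ with high probability. Keeping only the terms with $\beta g_i>3L$ and using (12), we get $p\ge c/L$.

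It follows that $L_i/L\to1$ uniformly in $i$. Up to an error $e^{-\delta L/2}$, the value of $p$ therefore lies between the proportions of the $g_i$ that exceed $(1+\delta)L/\beta$ and $(1-\delta)L/\beta$. By (12),

$$p\sim\frac\kappa2\sqrt{\frac\beta L}=\frac{\kappa\sqrt y}{2L}\sim\frac1{\log\nu}.$$

Finally, $1-n=p+o_P(1/L)$ by (20). ∎

### 5.2 Power-law kernel

**Theorem 4.** *Assume **H1** and **H2**. Let $k(t)=a\,t_0^a\,(t+t_0)^{-1-a}$, where $t_0$ is in units of $1/\nu$ and $(a,t_0)$ ranges over a fixed compact subset of $(0,\infty)^2$. There is $\gamma>0$ such that, on $\{\ell_1>0\}$, any maximum likelihood estimate satisfies*

$$n_{\rm pow}=1+O_P(\nu^{-\gamma}).$$

*Proof.* Let $[a_0,a_1]\subset(0,\infty)$ contain the range of $a$. Then $K_i\ge(1+g_i)^{-1-a_1}/C$. By Proposition 3, half of the $g_i$ are below a common $O_P(1)$ bound. Since $\mu\le\bar\lambda\to0$, the inequality in (18) forces $n\ge\frac13$ with high probability.

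Multiply that inequality by $n$, and put $\tau=(3C\bar\lambda)^{-1/(1+a_1)}$. We obtain

$$1-n\le\operatorname{av}\min\Big(1,\frac{3\bar\lambda}{K_i}\Big)\le\operatorname{av}\min\Big(1,\frac{1+g_i}\tau\Big)\le\frac{1+U(\tau)}\tau=O_P\big(\nu^{-1/(4+4a_1)}\big).$$

Conversely, $n\le1/\theta$. Only $O_P(\nu^{1/4})$ moves occur after time $\nu-\sqrt\nu$, so $1-\theta=O_P(\nu^{-1/4}+\nu^{-a_0/2})$. ∎

## 6 Application to high frequency market data

The limit $\nu\to\infty$ describes a large tick asset. The quote changes many times while the efficient price stays near one threshold. The effective large parameter is the time needed to travel one tick divided by the reaction time.

Theorems 3 and 4 show that the findings of [7] and [9] can arise together from one path. Take a Brownian efficient price and make only the quoting faster. The exponential fit reports a reflexivity that rises like $1-1/\log\nu$, while the power-law fit reports a market that is critical up to a polynomially small error. Neither finding, by itself, shows that price moves trigger further moves.

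Theorem 1 gives a mechanism for the negative diagonal in [1], which was attributed there to bouncing. It also gives an exponent of exactly $-1$, for the geometric mean of the moduli of the two eigenvalues. The Bund amplitude reported in [1], about $0.095$, is below the bound in (16). We do not claim a quantitative fit. In our limit $\phi^d\sim-\phi^a$ at large lags, whereas the Bund diagonal is small. Our results also say nothing about trade arrivals, or about lags over which the efficient price travels several ticks. Real self-excitation may well be present there.

The effect has a recognizable signature. A nonnegative Hawkes kernel satisfies $|\phi_-|\le\phi_+$. Here $|\phi_-|/\phi_+$ grows like $\sqrt t$. An analysis of unsigned moves estimates only $\phi_+$, so it cannot make this comparison.

## 7 Conclusion and prospects

Under **H1** and **H2**, and in the limit of fast quoting, we have determined what the standard Hawkes estimators return for a quote that only follows a diffusive price. The non-parametric kernel is critical, with exponents $-5/4$ and $-3/4$. The exponential likelihood gives $1-n\sim1/\log\nu$. The exponents and this last constant depend neither on the volatility process nor on the response function. They provide a baseline against which measurements of self-excitation in large tick assets can be compared.

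Two questions remain open. One is the form of the kernel at lags comparable to the time needed to travel one tick. The other is how to separate the contribution of the tick from a real feedback of the quote on the efficient price.
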